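\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\done}{\hspace*{\fill}\rule{1.5ex}{1.5ex}}

\title{A Short Convergence Proof for Stochastic Power Iteration over Random Graphs}
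\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof that the stochastic power iteration of Di Lorenzo and Barbarossa converges almost surely (a.s.) to the algebraic connectivity and to a Fiedler vector of the expected graph. The Laplacians are i.i.d., with symmetric mean and finite variance, and the step sizes are square summable but not summable. The limit of the rescaled matrix product is expressed through a single martingale series, and one elementary averaging lemma yields both the eigenvector and the eigenvalue. The proof assumes a generic random starting vector and invertible consensus steps. An example shows that the original statement, which omits the second condition, can fail without it. For Laplacians taking finitely many values, as in the original analysis, a supplementary argument removes both conditions and determines exactly when the method succeeds.
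\end{abstract}

\begin{IEEEkeywords}
Algebraic connectivity, Fiedler vector, random link failures, Oja's algorithm, martingales.
\end{IEEEkeywords}

\section{Introduction}

The second smallest eigenvalue of a graph Laplacian, called the \textit{algebraic connectivity} \cite{Fiedler}, governs how quickly information spreads through a network. When links fail at random, the nodes see only a sequence of random Laplacians, and the quantity of interest is the algebraic connectivity of their mean. Di Lorenzo and Barbarossa \cite{DB} proposed to estimate it by a power iteration with diminishing steps, followed by an averaged Rayleigh ratio. Their main theorem \cite[Theorem 1]{DB} asserts that the method converges a.s. to this eigenvalue and to its eigenvector, the \textit{Fiedler vector}. The argument builds two Lyapunov functions and checks the conditions of two general stochastic approximation theorems from \cite{Nevel}. Its eigenvector part has a gap, described in Remark 2.

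The iteration is a variant of Oja's algorithm, whose a.s. analysis goes back to \cite{Krasulina}, \cite{OK}. The proof in \cite{OK} uses the ODE method. The closest earlier proofs are those of Duflo \cite{Duflo} and of Monnez and Skiredj \cite{MS}.\footnote{The accounts given here of the proofs in \cite{OK}, \cite{Duflo}, \cite{MS} are from memory and have not been rechecked against the originals.} They divide the iterate by its dominant mean growth factor, apply the Robbins--Siegmund theorem \cite{RS}, identify the direction of the limit, and then show that the limit is nonzero. The rescaling, the nondegeneracy conditions in Assumption A.2, and the device of restarting at a late time should be credited to that line of work. In \cite{Jain}, the algorithm is viewed as one random matrix product applied to a random vector, and moments of the product are estimated. We adopt this viewpoint. The recent work \cite{Gu} compares the product with its mean in Frobenius norm, using only second moments and no eigengap; our estimate (\ref{moment}) is a crude form of these moment bounds. The results of \cite{Jain}, \cite{Gu} concern a fixed horizon. Time-uniform bounds are obtained in \cite{Pham} by a quantitative Robbins--Siegmund argument.

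The simplification proposed here is to sum the noise first. The noise terms of the rescaled matrix product form a convergent series $\bS$, and the rest of the convergence argument is deterministic: the product tends to $\bPi(\bI+\bS)$, where $\bPi$ projects onto the Fiedler vectors. This one formula shows that the limit exists, that it has the right direction, and that it is nonzero when $\bS$ is small. The lemma that produces it also handles the eigenvalue. No supermartingale theorem, ODE, or general stochastic approximation result is needed.

The contributions are: 1) a proof of the theorem of \cite{DB}, for a generic start and invertible steps, from the convergence of $L^2$-bounded martingales and one averaging lemma, allowing nonsymmetric failures and a repeated eigenvalue; 2) an example showing that the statement in \cite{DB} needs some such restriction; 3) for finitely valued Laplacians, a necessary and sufficient condition for convergence, which covers all remaining starting vectors and step sizes admitted in \cite{DB}.

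Section II describes the model and states the main theorem. Section III treats the degenerate cases, and Section IV concludes. The proof of the main theorem is contained in Appendices A and B, and does not depend on Section III or Appendix C.

\section{Convergence of the Connectivity Estimate over Random Graphs}

\subsection{Random Graph Model}

The network has $N\geq2$ nodes. At time $k$, the link from node $j$ to node $i\neq j$ has weight $a_{ij}[k]\geq0$. The Laplacian $\bL[k]$ has off-diagonal entries $-a_{ij}[k]$ and satisfies $\bL[k]\one=\zero$. We write $\bJ=\one\one^T/N$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

\head{Random link failures:} Throughout the paper, the matrices
\begin{equation}
\bL[k]=\bar{\bL}+\tilde{\bL}[k]
\end{equation}
are i.i.d., their mean $\bar{\bL}$ is symmetric, and $\sigma^2=\E\|\tilde{\bL}[k]\|^2$ is finite. A single $\bL[k]$ may be nonsymmetric or disconnected, and its entries may be dependent. This includes the setting of \cite{DB}, whose analysis uses a symmetric mean and Laplacians drawn from a finite set.

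Let $0=\lambda_1\leq\lambda_2\leq\dots\leq\lambda_N$ be the eigenvalues of $\bar{\bL}$, with orthonormal eigenvectors $\bu_1=\one/\sqrt{N},\bu_2,\dots,\bu_N$. The \textit{Fiedler space} is the span of the $\bu_i$ with $i\geq2$ and $\lambda_i=\lambda_2$, and $\bPi$ is the orthogonal projector onto it.

\subsection{Stochastic Power Iteration}

Fix $\bar{\eps}>0$ and deterministic step sizes $\eps[k],\alpha[k]>0$. Define
\begin{align}
\bB[k]&=\bI-\bar{\eps}\bL[k]-\bJ,\\
\bW_2[k]&=\bI-\eps[k]\bL[k],\qquad \bB_2[k]=\bW_2[k]-\bJ.
\end{align}
The method of \cite{DB} is recalled in Table 1.

\medskip
\noindent\begin{minipage}{\columnwidth}
\hrule\smallskip
\textbf{Table 1: The Stochastic Power Iteration of \cite{DB}}
\smallskip\hrule\smallskip
Start from any $y[0]$ and from a vector $\bx[0]$ independent of the sequence $\{\bL[k]\}$. For $k\geq0$, compute
\begin{align}
y_0[k]&=\frac{\bx^T[k]\bB[k]\bx[k]}{\bx^T[k]\bx[k]},\label{y0}\\
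y[k+1]&=y[k]+\alpha[k](y_0[k]-y[k]),\\
z[k+1]&=(1-y[k+1])/\bar{\eps},\label{z}\\
\bx[k+1]&=\bB_2[k]\bx[k]/\|\bB_2[k]\bx[k]\|.
\end{align}
\hrule
\end{minipage}
\medskip

The unnormalized iterates are $\bw[0]=\bx[0]$ and $\bw[k+1]=\bB_2[k]\bw[k]$, so that $\bx[k]=\bw[k]/\|\bw[k]\|$ for $k\geq1$. If $\bw[k]=\zero$, the run \textit{breaks down} by division by zero, and we set $\bx[k]=\zero$. The run \textit{succeeds} if it never breaks down and
\begin{equation}\label{goal}
\lim_{k\to\infty}z[k]=\lambda_2,\qquad \lim_{k\to\infty}\bx[k]=\hat{\bu},
\end{equation}
for some unit vector $\hat{\bu}$ in the Fiedler space. If $\lambda_2$ is simple, then $\hat{\bu}=\pm\bu_2$ is the normalized Fiedler vector. The sign cannot be prescribed, since negating $\bx[0]$ negates every $\bx[k]$.

\head{Assumption A.1:} (\textit{Step sizes}, as in \cite{DB})
\begin{equation}
\sum_k\eps[k]=\sum_k\alpha[k]=\infty,\quad \sum_k(\eps^2[k]+\alpha^2[k])<\infty.
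\end{equation}

\head{Assumption A.2:} (\textit{Nondegeneracy}) (i) The vector $\bx[0]$ lies in any given proper subspace of $\mathbb{R}^N$ with probability zero. (ii) Each $\bW_2[k]$ is a.s. invertible.

\head{Theorem 1:} In the model of Section II-A, under Assumptions A.1 and A.2, the run succeeds almost surely.

\smallskip\noindent\textbf{Proof.} The proof is in Appendix B.\done

\smallskip
The further hypotheses $\lambda_2>0$ and $\bar{\eps}<2/\lambda_N$ of \cite{DB} are not needed.

\head{Remark 1:} Condition (i) gives a precise meaning to the random initialization prescribed in \cite{DB}. It holds for any $\bx[0]$ with a density on $\mathbb{R}^N$ or on the unit sphere. Condition (ii) says that $1/\eps[k]$ is a.s. not an eigenvalue of $\bL[k]$. Only countably many numbers are eigenvalues with positive probability. Hence, for the steps $\eps[k]=\eps_0/(k+1)^\gamma$ used in \cite{DB}, with $\gamma$ fixed, (ii) holds for all but countably many $\eps_0$.

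\head{Example - A singular step:} Condition (ii) is absent from \cite{DB}, but it cannot simply be omitted. Take the path on three nodes, with unit weights and no failures, whose eigenvalues are $0,1,3$. Let $\bar{\eps}=1/2$ and $\eps[k]=\alpha[k]=(k+1)^{-3/4}$. All hypotheses of \cite[Theorem 1]{DB} hold. However, $\bB_2[0]=-2\bu_3\bu_3^T$, and $\eps[k]\neq1/3$ for all $k$. Thus every run either breaks down at once, or has $\bx[k]=\pm\bu_3$ for all $k\geq1$ and $z[k]\to3\neq\lambda_2$.

\head{Remark 2:} The argument in \cite[Appendix B]{DB} shows that the distance from $\bw[k]$ to ${\rm span}\{\bu_2\}$ tends to zero, and then normalizes. When $\lambda_2>0$, however, $\bw[k]$ itself tends to zero, as (\ref{limit}) below implies. The distance to every line through the origin then tends to zero, and nothing follows about the direction of $\bw[k]$. For this reason our proof rescales the iterates and shows that their limit is nonzero.

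\section{Convergence with Arbitrary Initialization and Singular Steps}

Suppose now, as in \cite{DB}, that $\bL[k]$ ranges over a finite set $\cL$, each element of which has positive probability. Let $\cK$ be the largest subspace that is orthogonal to the Fiedler space and is mapped into itself by every $\bL\in\cL$, i.e., the sum of all such subspaces. It contains $\one$, so it is also invariant under every $\bB_2[k]$. A run that enters $\cK$ therefore stays orthogonal to the Fiedler space and cannot succeed. This is the only obstruction.

\head{Theorem 2:} In the model of Section II-A, let $\cL$ be finite and let Assumption A.1 hold. Let $\bx[0]$ be deterministic, or random and independent of the Laplacians. Then, outside an event of probability zero, the run succeeds if and only if $\bw[k]\notin\cK$ for all $k$.

\smallskip\noindent\textbf{Proof.} The proof is in Appendix C.\done

\head{Example - Independent link failures:} Let the links of a connected undirected graph be on independently, each with a probability in $(0,1)$. Then $\cK={\rm span}\{\one\}$. Indeed, subtracting two elements of $\cL$ shows that $\cK$ is invariant under $(\be_i-\be_j)(\be_i-\be_j)^T$ for each link $\{i,j\}$, where the $\be_i$ are the coordinate vectors. A nonconstant $\bv\in\cK$ would have $v_i\neq v_j$ on some link, giving $\be_i-\be_j\in\cK$. Repeating this along adjacent links would put all of $\one^\perp$ in $\cK$, which is impossible. Since $\bB_2[k]\one=\zero$, Theorem 2 shows that in this model, for every starting vector and all steps satisfying A.1, the run a.s. succeeds unless it breaks down.

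\section{Conclusions}

For i.i.d. Laplacians with symmetric mean and finite variance, and under Assumptions A.1 and A.2, the convergence of the stochastic power iteration follows from a second moment bound, martingale convergence, and one averaging lemma used twice. For finitely valued Laplacians, A.2 can be replaced by an exact condition: the iterates must not enter the subspace $\cK$ in finite time. Like \cite[Theorem 1]{DB}, these results concern the exact iteration in Table 1, and do not cover errors caused by truncated consensus rounds.

\appendices

\section{Martingales and Averaging}

Let $\cF_k$ be the $\sigma$-algebra generated by $\bx[0]$ and $\bL[0],\dots,\bL[k-1]$. We use the following textbook fact \cite[Sec. 12.1]{Williams}, applied entrywise in the case of matrices.

\head{Martingale convergence:} If $n[k]$ is $\cF_{k+1}$-measurable, $\E(n[k]\,|\,\cF_k)=0$, and $\sum_k\E\, n^2[k]<\infty$, then $\sum_kn[k]$ converges a.s., and its sum has second moment $\sum_k\E\, n^2[k]$.

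\smallskip
The other tool is a classical relative of Kronecker's lemma.

\head{Lemma 1:} Let real sequences satisfy
\begin{equation}\label{avg}
c[k+1]=(1-\theta[k])c[k]+\theta[k]b[k]+n[k].
\end{equation}
If $\theta[k]\in[0,1]$ for all large $k$, $\sum_k\theta[k]=\infty$, $b[k]\to b$, and $\sum_kn[k]$ converges, then $c[k]\to b$.

\smallskip\noindent\textbf{Proof.} Put $r[k]=\sum_{l\geq k}n[l]$, which tends to zero, and $h[k]=c[k]-b+r[k]$. Then
\[
h[k+1]=(1-\theta[k])h[k]+\theta[k](b[k]-b+r[k]).
\]
Given $\eta>0$, it follows that $|h[k+1]|-\eta\leq(1-\theta[k])(|h[k]|-\eta)$ for all large $k$. Iterating and using $\sum_k\theta[k]=\infty$ gives $\limsup_k|h[k]|\leq\eta$. Hence $h[k]\to0$.\done

\section{Proof of Theorem 1}

Take any $m$ such that $\eps[k]\lambda_N\leq1/2$ for all $k\geq m$. For these $k$, put $\rho[k]=1-\eps[k]\lambda_2\geq1/2$. Define the rescaled product started at time $m$ by $\bX[m]=\bI$ and
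\begin{equation}\label{X}
\bX[k+1]=\frac{\bB_2[k]\bX[k]}{\rho[k]}=\bD[k]\bX[k]+\bXi[k],
\end{equation}
where
\[
\bD[k]=\frac{\bI-\bJ-\eps[k]\bar{\bL}}{\rho[k]},\quad
\bXi[k]=-\frac{\eps[k]}{\rho[k]}\tilde{\bL}[k]\bX[k].
\]
The symmetric matrix $\bD[k]$ satisfies $\bD[k]\bu_i=(1-\theta_i[k])\bu_i$, with $\theta_1[k]=1$ and
\[
\theta_i[k]=\eps[k](\lambda_i-\lambda_2)/\rho[k]\in[0,1],\qquad i\geq2.
\]
In particular, multiplication by $\bD[k]$ does not increase norms.

\head{Step 1: The noise is summable.} Since $\tilde{\bL}[k]$ is centered and independent of $\cF_k$, we have $\E(\bXi[k]\,|\,\cF_k)=\zero$ and $\E\|\bXi[k]\|^2\leq4\sigma^2\eps^2[k]\,\E\|\bX[k]\|^2$. The two terms on the right of (\ref{X}) are therefore orthogonal in $L^2$, and
\begin{equation}\label{moment}
\E\|\bX[k+1]\|^2\leq(1+4\sigma^2\eps^2[k])\,\E\|\bX[k]\|^2.
\end{equation}
Thus $\E\|\bX[k]\|^2\leq Ne^{s_m}$, where $s_m=4\sigma^2\sum_{k\geq m}\eps^2[k]$. By martingale convergence, $\bS_m=\sum_{k\geq m}\bXi[k]$ exists a.s., and
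\begin{equation}\label{small}
\E\|\bS_m\|^2\leq Ns_me^{s_m}\to0\quad\text{as }m\to\infty.
\end{equation}

\head{Step 2: The product converges.} Multiplying (\ref{X}) by $\bu_i^T$ gives
\[
\bu_i^T\bX[k+1]=(1-\theta_i[k])\,\bu_i^T\bX[k]+\bu_i^T\bXi[k].
\]
If $\bu_i$ is in the Fiedler space, then $\theta_i[k]=0$, and $\bu_i^T\bX[k]\to\bu_i^T(\bI+\bS_m)$. Otherwise $\sum_k\theta_i[k]=\infty$, and Lemma 1 with $b[k]=0$, applied to each entry, gives $\bu_i^T\bX[k]\to\zero$. Hence
\begin{equation}\label{limit}
\bX[k]\to\bM_m:=\bPi(\bI+\bS_m)\quad\text{a.s.}
\end{equation}
Note that $\bM_m\one=\zero$, because $\bB_2[m]\one=\zero$.

\head{Step 3: The run succeeds a.s. on the event $\bM_m\bw[m]\neq\zero$.} For $k\geq m$, the vector $\bw[k]$ is a positive multiple of $\bX[k]\bw[m]$. On this event, (\ref{limit}) shows that there is no breakdown and that
\[
\bx[k]\to\hat{\bu}=\bM_m\bw[m]/\|\bM_m\bw[m]\|,
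\]
a unit vector in the Fiedler space. By (\ref{y0})--(\ref{z}), for $k\geq1$ the sequence $c[k]=z[k]$ obeys (\ref{avg}) with $\theta[k]=\alpha[k]$ and
\begin{align*}
b[k]&=\bx^T[k](\bar{\bL}+\bJ/\bar{\eps})\bx[k]\to\lambda_2,\\
n[k]&=\alpha[k]\,\bx^T[k]\tilde{\bL}[k]\bx[k].
\end{align*}
The $n[k]$ are defined on the whole probability space, with $\E(n[k]\,|\,\cF_k)=0$ and $\E\,n^2[k]\leq\sigma^2\alpha^2[k]$. Their series converges a.s., so Lemma 1 gives $z[k]\to\lambda_2$.

\head{Step 4: This event has probability close to one.} Only this step uses A.2. Let $\bR=\bW_2[m-1]\cdots\bW_2[0]$. Each $\bW_2[k]$ fixes $\one$, and subtracting $\bJ$ changes an image only by a multiple of $\one$. So $\bw[m]-\bR\bx[0]$ is a multiple of $\one$, and
\[
\bM_m\bw[m]=\bM_m\bR\,\bx[0].
\]
By A.2(ii), $\bR$ is a.s. invertible. If $\bM_m\neq\zero$, the kernel of $\bM_m\bR$ is then a proper subspace determined by the Laplacians, and $\bx[0]$ a.s. avoids it, by independence and A.2(i). On the other hand, $\bM_m=\zero$ means $\bPi\bS_m=-\bPi$, which forces $\|\bS_m\|\geq1$. Therefore
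\[
\Prob(\text{the run does not succeed})\leq\Prob(\bM_m=\zero)\leq\E\|\bS_m\|^2.
\]
The left side does not depend on $m$, so by (\ref{small}) it is zero.\done

\section{Proof of Theorem 2}

Necessity was shown in Section III. For sufficiency we use Steps 1--3 of Appendix B, together with an extremal-dimension argument of the kind used by Furstenberg for random matrix products \cite{Furstenberg}.

Choose $m$ with $\eps[k]\|\bL\|\leq1/2$ for all $k\geq m$ and $\bL\in\cL$. The same bound then holds for $\bar{\bL}$. For $k\geq m$, the matrices $\bI-\eps[k]\bL$ and $\bI-\eps[k]\bar{\bL}$ are invertible, and the limit $\bM_k$ in (\ref{limit}) is a function of $\bL[k],\bL[k+1],\dots$. Since $\bM_{k+1}\one=\zero$,
\begin{equation}\label{cocycle}
\rho[k]\bM_k=\bM_{k+1}\bW_2[k]\quad\text{a.s.}
\end{equation}
Moreover, $\bM_k$ vanishes on $\cK$, because it maps $\cK$ into both $\cK$ and the Fiedler space.

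For a fixed subspace $V$, let $p_k(V)$ be the probability that $\bM_k$ vanishes on $V$. Let $d$ be the largest dimension of a subspace with $p_k(V)>0$ for some $k\geq m$. It suffices to prove $d\leq\dim\cK$. Indeed, for each $\bv\notin\cK$ this gives
\[
\Prob(\bM_m\bv=\zero)=p_m(\cK+{\rm span}\{\bv\})=0.
\]
As $\bw[m]$ is independent of $\bM_m$, Step 3 then shows that the run succeeds a.s. on the event $\bw[m]\notin\cK$.

\head{A sequence of subspaces unaffected by the noise:} Pick $k\geq m$ and $V_k$ of dimension $d$ with $p_k(V_k)>0$, and set $V_{l+1}=\bW_2[l]V_l$ for $l\geq k$. Let $A$ be the event that $\bM_k$ vanishes on $V_k$. By (\ref{cocycle}), $\Prob(A\,|\,\cF_l)=p_l(V_l)$. L\'evy's zero-one law \cite[Sec. 14.2]{Williams} states that, for any $A$ in the $\sigma$-algebra generated by all the $\cF_l$, $\Prob(A\,|\,\cF_l)$ tends a.s. to the indicator of $A$. Hence $p_l(V_l)\to1$ along some realization. Fix one, so that the $V_l$ are now deterministic.

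Let $q>0$ be the smallest probability of an element of $\cL$. Conditioning on $\bL[l]$ in (\ref{cocycle}) gives, for each $\bL\in\cL$,
\[
1-p_{l+1}\big((\bI-\eps[l]\bL)V_l\big)\leq\big(1-p_l(V_l)\big)/q.
\]
The right side is less than $1/2$ from some time $l_0$ on. With positive probability, $\bM_{l+1}$ then vanishes on the sum of any given two of the subspaces $(\bI-\eps[l]\bL)V_l$. Each has the maximal dimension $d$, so they all coincide, and hence equal $V_{l+1}$. Averaging over $\bL$ and subtracting, we obtain, for $l\geq l_0$ and $\bL\in\cL$,
\begin{equation}\label{rigid}
(\bI-\eps[l]\bar{\bL})V_l=V_{l+1},\qquad(\bL-\bar{\bL})V_l\subseteq V_{l+1}.
\end{equation}

\head{Its limit lies in $\cK$:} By Gaussian elimination, choose a basis $\bv_1,\dots,\bv_d$ of $V_{l_0}$ whose first nonzero coordinates, in the basis $\bu_1,\dots,\bu_N$, have distinct indices $i_1,\dots,i_d$. By (\ref{rigid}), the vectors
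\[
\Bigg(\prod_{t=l_0}^{l-1}\frac{\bI-\eps[t]\bar{\bL}}{1-\eps[t]\lambda_{i_j}}\Bigg)\bv_j,\qquad j=1,\dots,d,
\]
span $V_l$. Since $\sum_t\eps[t]=\infty$, the $j$th of them converges to the projection of $\bv_j$ onto the eigenspace of $\lambda_{i_j}$. These projections keep the leading indices $i_j$, so they are linearly independent. They span a $d$-dimensional $\bar{\bL}$-invariant subspace $V_\infty$, and the orthogonal projectors $\bP_l$ onto $V_l$ converge to the one onto $V_\infty$. Passing to the limit in the second relation of (\ref{rigid}) shows that $V_\infty$ is invariant under every $\bL\in\cL$.

Finally, if $\bM_l$ vanishes on $V_l$, then $\bPi\bP_l=-\bPi\bS_l\bP_l$ by (\ref{limit}). Thus
\[
p_l(V_l)\,\|\bPi\bP_l\|^2\leq\E\|\bS_l\|^2\to0,
\]
and $V_\infty$ is orthogonal to the Fiedler space. Hence $V_\infty\subseteq\cK$ and $d\leq\dim\cK$.\done

\begin{thebibliography}{99}

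\bibitem{Fiedler} M. Fiedler, ``Algebraic connectivity of graphs,'' \textit{Czechoslovak Math. J.}, vol. 23, pp. 298--305, 1973.

\bibitem{DB} P. Di Lorenzo and S. Barbarossa, ``Distributed estimation and control of algebraic connectivity over random graphs,'' \textit{IEEE Trans. Signal Process.}, vol. 62, 2014; arXiv:1309.3200.

\bibitem{Nevel} M. B. Nevel'son and R. Z. Has'minskii, \textit{Stochastic Approximation and Recursive Estimation}. Amer. Math. Soc., 1976.

\bibitem{Krasulina} T. P. Krasulina, ``The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix,'' \textit{USSR Comput. Math. Math. Phys.}, vol. 9, pp. 189--195, 1969.

\bibitem{OK} E. Oja and J. Karhunen, ``On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix,'' \textit{J. Math. Anal. Appl.}, vol. 106, pp. 69--84, 1985.

\bibitem{Duflo} M. Duflo, \textit{Random Iterative Models}. Springer, 1997.

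\bibitem{MS} J.-M. Monnez and A. Skiredj, ``Widening the scope of an eigenvector stochastic approximation process and application to streaming PCA and related methods,'' \textit{J. Multivariate Anal.}, vol. 182, 2021; HAL hal-03038206.

\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \textit{Optimizing Methods in Statistics}. Academic Press, 1971, pp. 233--257.

\bibitem{Jain} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, ``Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm,'' in \textit{Proc. COLT}, 2016; arXiv:1602.06929.

\bibitem{Gu} A. Gu, S. Kumar, K. Tian, and C. Yang, ``Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy,'' arXiv:2609.26508, 2026.

\bibitem{Pham} T. Pham, A. Rinaldo, and P. Sarkar, ``Time-uniform concentration bounds for iterative algorithms,'' arXiv:2511.18273, 2025.

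\bibitem{Williams} D. Williams, \textit{Probability with Martingales}. Cambridge Univ. Press, 1991.

\bibitem{Furstenberg} H. Furstenberg, ``Noncommuting random products,'' \textit{Trans. Amer. Math. Soc.}, vol. 108, pp. 377--428, 1963.

\end{thebibliography}

\end{document}
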